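# The Optimal Regret of Oracle-Efficient Online Learning with Admissible Translation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudík, Haghtalab, Luo, Schapire, Syrgkanis and Vaughan showed that a learner with an offline optimization oracle achieves regret $O(N\sqrt T/\delta)$ whenever the problem has a $\delta$-admissible and implementable translation matrix with $N$ columns. We determine the optimal exponents for this problem. Let $\mathcal X$ be the learner's action set and $\ell=\min\{N,\ln|\mathcal X|\}$. Under their hypotheses, one oracle call per round gives regret $\tilde O(\sqrt{N\ell T}/\delta)$. If the matrix is also negatively implementable, it gives $O(N^{1/4}\ell^{3/4}\sqrt T/\delta)$, which improves the bound of Block and Shetty by a factor $(N/\ell)^{1/4}$. Both results come from a new isolation lemma whose failure probability does not grow with $N$.

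We prove that neither rate can be improved by a polynomial factor by any learner that makes polynomially many black-box oracle calls. In particular, the information-theoretic rate $\sqrt{T\log|\mathcal X|}$ is unattainable in this model, which answers a question of Dudík et al. in the negative.

## 1 Introduction

Exponential weights has regret $O(\sqrt{T\log|\mathcal X|})$ over any finite action set $\mathcal X$, but it must enumerate the actions. When $\mathcal X$ is exponentially large, one would rather call an offline optimizer a few times per round. Hazan and Koren (2016) proved that this cannot work for all problems.

Dudík et al. (2020) found a structural condition under which it does work. Each action $x$ is assigned a row $\Gamma_x\in[0,1]^N$ of a *translation matrix*. The matrix is *$\delta$-admissible* if its rows are distinct and unequal entries of a column differ by at least $\delta$. It is *implementable* if each column equals, up to an additive constant, the payoff on some nonnegatively weighted set of adversary actions. It is *negatively implementable* if $-\Gamma$ is implementable. Their main theorem gives regret $O(N\sqrt T/\delta)$ for an admissible and implementable matrix, using an algorithm called Generalized Follow-the-Perturbed-Leader (FTPL). They asked whether such a matrix permits the rate of exponential weights.

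The strongest later bound that we know for admissible matrices is due to Block and Shetty (2025). Its leading term is $\sqrt{NT\log(T|\mathcal X|)}/\delta$, and it uses perturbations of both signs. In this paper we find the optimal rate, both with and without negative implementability. Table 1 compares the bounds, and Appendix A discusses related work. Throughout, $|\mathcal X|\ge2$ and
$$\ell=\min\{N,\ln|\mathcal X|\}.$$

**Table 1.** Regret divided by $\sqrt T/\delta$, up to constants.

| Matrix | Dudík et al. | Block and Shetty | This paper (optimal exponents) |
|---|---|---|---|
| implementable | $N$ | not covered | $\sqrt{N\ell}\,\ln^{1/4}(eN/\ell)$ |
| also negatively implementable | $N^{3/4}\ln^{1/4}\lvert\mathcal X\rvert$ | $\sqrt{N\ln(T\lvert\mathcal X\rvert)}$ | $N^{1/4}\ell^{3/4}$ |

### 1.1 A Sharper Analysis of Generalized FTPL

We keep the algorithm and change its noise distribution and analysis. The formal statement is Theorem 2.5.

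**Informal Theorem 1.1.** *Generalized FTPL attains the bounds in the last column of Table 1 with one oracle call per round. It suffices that the rows of $\Gamma$ be $\delta$ apart in the maximum norm.*

The algorithm is stable if the perturbed leader usually wins by a margin. A standard way to prove this is to shift the noise in a direction that favors the leader. The natural direction is the leader's own row, which can have length $\sqrt N$. Our argument needs only a weaker, pairwise property of the shifts. We construct shifts with this property that have length at most $\sqrt\ell$.

### 1.2 Matching Lower Bounds

The lower bounds allow unlimited computation and full knowledge of $\Gamma$. Only access to the payoff function is restricted. The formal statement is Theorem 3.1.

**Informal Theorem 1.2.** *If $\ell$ exceeds a sufficiently large polylogarithm of the other parameters and the query budget, then no black-box learner improves either bound by a polynomial factor.*

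For example, with $\mathcal X\subseteq\{0,1\}^N$ and $T\ge N^2$ polynomial in $N$, oracle-efficient learning has worst-case regret $N^{1-o(1)}\sqrt T$. Exponential weights achieves $O(\sqrt{NT})$.

The proof builds a long sequence of action sets, each of which hides all later ones from the oracle. The main step embeds such a sequence from dimension about $\sqrt N$ into dimension $N$ and multiplies its length by nearly $N$.

## 2 Generalized FTPL with Gaussian Perturbations

In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$, observes $y_t\in\mathcal Y$, and earns $f(x_t,y_t)\in[0,1]$. The sequence $y_1,\dots,y_T$ is fixed in advance. With $F_t(x)=\sum_{\tau\le t}f(x,y_\tau)$,
$$\mathrm{Regret}=\max_xF_T(x)-\mathbb E\sum_{t=1}^T f(x_t,y_t).$$
Generalized FTPL draws $\alpha\in\mathbb R^N$ once, with independent coordinates from a distribution $D$. It then plays any $x_t$ that maximizes $F_{t-1}(x)+\alpha\cdot\Gamma_x$ to within $\epsilon$. We define $x_{T+1}$ in the same way.

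### 2.1 Regret Analysis

We start from the usual decomposition, which goes back to Kalai and Vempala (2005).

**Lemma 2.1** (Dudík et al., Lemma 2.1). *If $x^*$ maximizes $F_T$, then*
$$\mathrm{Regret}\le\mathbb E\sum_{t=1}^T\bigl(f(x_{t+1},y_t)-f(x_t,y_t)\bigr)+\mathbb E\bigl[\alpha\cdot(\Gamma_{x_1}-\Gamma_{x^*})\bigr]+\epsilon(T+1).$$

**Definition 2.2.** A matrix $\Gamma\in[0,1]^{|\mathcal X|\times N}$ is *$\delta$-separated* if $\|\Gamma_x-\Gamma_{x'}\|_\infty\ge\delta$ for all $x\ne x'$.

Every $\delta$-admissible matrix is $\delta$-separated. We use two noise distributions. The signed distribution $D^\pm_\sigma$ is $\mathcal N(0,\sigma^2)$. The nonnegative distribution $D^+_\sigma$ is the law of $\sigma(g+a)$, where $g$ is standard normal conditioned on $g\ge-a$, and
$$a=1+\sqrt{2\ln(N/\ell)}.$$

The next lemma constructs the shifts. They appear only in the analysis.

**Lemma 2.3 (Short Monotone Shifts).** *For every $\Gamma\in[0,1]^{|\mathcal X|\times N}$ there are vectors $\phi_x$ with $\|\phi_x\|_\infty\le1$ and $\|\phi_x\|_2^2\le\ln|\mathcal X|$ such that, for all $x,x'$,*
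$$(\phi_x-\phi_{x'})\cdot(\Gamma_x-\Gamma_{x'})\ge\tfrac45\|\Gamma_x-\Gamma_{x'}\|_\infty^2 .$$

*Proof.* Let $A(\phi)=\ln\sum_{z\in\mathcal X}e^{\phi\cdot\Gamma_z}$, and let $\phi_x$ maximize the 1-strongly concave function
$$J_x(\phi)=\phi\cdot\Gamma_x-A(\phi)-\tfrac12\|\phi\|_2^2.$$
Since $A(\phi)\ge\phi\cdot\Gamma_x$,
$$-\tfrac12\|\phi_x\|_2^2\ge J_x(\phi_x)\ge J_x(0)+\tfrac12\|\phi_x\|_2^2=-\ln|\mathcal X|+\tfrac12\|\phi_x\|_2^2 .$$
This is the Euclidean bound.

Let $p_x(z)=e^{\phi_x\cdot\Gamma_z-A(\phi_x)}$ and $\mu_x=\sum_zp_x(z)\Gamma_z\in[0,1]^N$. Stationarity gives $\Gamma_x=\phi_x+\mu_x$, so $\|\phi_x\|_\infty\le1$. By Pinsker's inequality,
$$(\phi_x-\phi_{x'})\cdot(\mu_x-\mu_{x'})=\mathrm{KL}(p_x\|p_{x'})+\mathrm{KL}(p_{x'}\|p_x)\ge4\|\mu_x-\mu_{x'}\|_\infty^2 .$$
The inner product in the lemma is therefore at least $\|\phi_x-\phi_{x'}\|_\infty^2+4\|\mu_x-\mu_{x'}\|_\infty^2$. Now apply $u^2+4v^2\ge\frac45(u+v)^2$ and the triangle inequality. ∎

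**Lemma 2.4 (Isolation).** *Let $\Gamma$ be $\delta$-separated, let $F:\mathcal X\to\mathbb R$ be arbitrary, and let $\kappa>0$. Under either $D_\sigma^+$ or $D^\pm_\sigma$, the probability that two distinct actions both maximize $F(x)+\alpha\cdot\Gamma_x$ to within $\kappa$ is at most $18\kappa\ell/(\sigma\delta^2)$.*

*Proof.* Put $\lambda=3\kappa/(\sigma\delta^2)$, so that the claimed bound is $6\lambda\ell$. We may assume $\lambda\ell\le1/6$. As $\ell\ge\ln2$, this gives $\lambda\le1$.

After absorbing a fixed term into $F$, the perturbation is $\sigma g\cdot\Gamma_x$, where $g$ is a standard Gaussian vector conditioned on a set $\Omega$. Write $\nu$ for its law. In the signed case let $\Omega=I=\mathbb R^N$. In the nonnegative case let $\Omega=[-a,\infty)^N$ and $I=[-a+\lambda,\infty)^N$. In both cases the Gaussian measure of $\Omega$ is at least $(1-\ell/(2N))^N\ge e^{-\ell}$, and
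$$\nu(I^c)\le N\lambda\cdot\tfrac{2}{\sqrt{2\pi}}e^{-(a-1)^2/2}\le\lambda\ell .$$

Let $A_x$ be the set of $g\in I$ for which $x$ is within $\kappa$ of the maximum. The translates $A_x+\lambda\phi_x$ lie in $\Omega$, and we claim that they are pairwise disjoint. If $g\in A_x$ and $g'\in A_{x'}$ with $x\ne x'$, then adding the two near-optimality inequalities gives
$$\sigma(g-g')\cdot(\Gamma_x-\Gamma_{x'})\ge-2\kappa .$$
If also $g+\lambda\phi_x=g'+\lambda\phi_{x'}$, then Lemma 2.3 bounds the left side by $-\frac45\sigma\lambda\delta^2<-2\kappa$. This proves the claim.

For $\beta\in A_x+\lambda\phi_x$, the density of $\nu$ at $\beta-\lambda\phi_x$ is at most $e^{\lambda\beta\cdot\phi_x}$ times its density at $\beta$. Disjointness and Jensen's inequality give
$$\sum_x\nu(A_x)\le\mathbb E_\nu\, e^{\lambda\max_xg\cdot\phi_x}\le\bigl(\mathbb E_\nu\, e^{\max_xg\cdot\phi_x}\bigr)^\lambda .$$
For an unconditioned Gaussian, the last expectation is at most $\sum_xe^{\|\phi_x\|_2^2/2}\le|\mathcal X|^{3/2}$. It is also at most $\mathbb Ee^{\|g\|_1}\le(2\sqrt e)^N$, and hence at most $e^{3\ell/2}$. Conditioning on $\Omega$ costs a factor of at most $e^\ell$. Thus $\sum_x\nu(A_x)\le e^{5\lambda\ell/2}$.

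The sets $A_x$ cover $I$. The probability in the lemma is therefore at most
$$\nu(I^c)+\sum_x\nu(A_x)-\nu(I)\le2\lambda\ell+e^{5\lambda\ell/2}-1\le6\lambda\ell .\qquad∎$$

**Theorem 2.5.** *Let $\Gamma$ be $\delta$-separated with $N$ columns, and let $\epsilon\le1$.*

*(a) With $D^+_\sigma$ and $\sigma=\frac6\delta\sqrt{T\ell/((a+1)N)}$, Generalized FTPL has*
$$\mathrm{Regret}\le\frac{12}{\delta}\sqrt{(a+1)N\ell T}+\epsilon(T+1).$$

*(b) With $D_\sigma^\pm$ and $\sigma=\frac6\delta\sqrt T(\ell/N)^{1/4}$, it has*
$$\mathrm{Regret}\le\frac{12}{\delta}N^{1/4}\ell^{3/4}\sqrt T+\epsilon(T+1).$$

*Proof.* Both $x_t$ and $x_{t+1}$ maximize $F_{t-1}(x)+\alpha\cdot\Gamma_x$ to within $1+\epsilon\le2$. By Lemma 2.4, the first term of Lemma 2.1 is at most $36T\ell/(\sigma\delta^2)$.

In (a), the second term is at most $\mathbb E\|\alpha\|_1\le\sigma N(a+1)$. In (b), $\alpha$ is centered and independent of $x^*$, so the second term is at most
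$$\mathbb E\max_x\alpha\cdot(\Gamma_x-\tfrac12\mathbf 1)\le\sigma\min\Bigl\{\sqrt{N\ln|\mathcal X|/2},\,N/2\Bigr\}\le\sigma\sqrt{N\ell}.$$
Substituting $\sigma$ gives both bounds. ∎

Since $(a+1)\ell=O(N)$, neither bound is ever worse than $O(N\sqrt T/\delta+\epsilon T)$.

### 2.2 Oracle-Efficient Implementation

Suppose that each column $j$ is implemented by a dataset $S_j$ of size at most $M$. Appending the datasets $\alpha_jS_j$ to the history produces the perturbed objective, up to a constant (Dudík et al., Theorem 2.10). When $\alpha_j<0$, one scales the dataset for the negated column by $|\alpha_j|$ instead. Taking $\epsilon=T^{-1/2}$ gives the following.

**Corollary 2.6.** *A $\delta$-admissible and implementable matrix yields regret $O(\sqrt{N\ell T}\ln^{1/4}(eN/\ell)/\delta)$. If it is also negatively implementable, it yields regret $O(N^{1/4}\ell^{3/4}\sqrt T/\delta)$. In both cases the learner makes one oracle call of size $O(T+NM)$ per round, where $M$ bounds the sizes of the implementing datasets.*

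## 3 Lower Bounds for Oracle-Efficient Learners

We use a black-box model in the style of Hazan and Koren (2016). The learner is given $\mathcal X$, $\Gamma$, $T$ and the names of the actions in $\mathcal Y$. In the *one-sided* model it is also given, for each column $j$, an adversary action with payoff $\Gamma_{xj}$. In the *signed* model it is given in addition an action with payoff $1-\Gamma_{xj}$. So $\Gamma$ is implementable with $M=1$, and in the signed model it is also negatively implementable.

The learner accesses $f$ through two oracles. One returns $f(x,y)$ for any pair $(x,y)$. The other exactly maximizes the payoff on any nonempty, nonnegatively weighted dataset, breaking ties toward the lexicographically largest row. A learner has *budget $Q$* if, on every transcript, its queries list at most $Q$ adversary actions in total, counted with repetition. It may randomize and compute without limit.

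In this section $\ell$ is an integer upper bound on $\ln|\mathcal X|$, and $\delta=1/m$.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $N,\ell,m,Q,T$ be positive integers with $C\ln^C(3NmQT)\le\ell\le N$. Put*
$$K_*=N\ell m^2\ \text{ in the one-sided model},\qquad K_*=N^{1/2}\ell^{3/2}m^2\ \text{ in the signed model}.$$
*In each model there are a $(1/m)$-admissible matrix with $N$ columns and at most $e^\ell$ rows, and a distribution over payoff functions and oblivious sequences, on which every learner with budget $Q$ has expected regret at least*
$$\tfrac1{30}\min\Bigl\{T,\sqrt{K_*^{1-\gamma}\,T}\Bigr\}.$$

The two bounds of Corollary 2.6 are $\tilde O(\sqrt{K_*T})$, so the exponents of $N$, $\ell$, $\delta$ and $T$ all match.

### 3.1 From Shields to Regret

Let $G=\{-1,-1+\frac2m,\dots,1\}$. Actions will be points $x\in G^N$, with $\Gamma_x=(x+\mathbf 1)/2$. This matrix is $(1/m)$-admissible. For a finite set $P$, write $h_P(\theta)=\max_{x\in P}\theta\cdot x$, with $h_\emptyset=-\infty$.

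**Definition 3.2 (Shield).** Consider random, pairwise disjoint, nonempty sets $P_1^+,P_1^-,\dots,P_K^+,P_K^-\subseteq\mathcal X$ on a finite probability space. Let $P_k^\pm$ be $\mathcal F_k$-measurable, for a filtration with $\mathcal F_0$ trivial, and put $P_{>k}=\bigcup_{j>k}(P_j^+\cup P_j^-)$. The sets form a *$(K,\eta)$-shield on $\mathcal X$* if:

- **(S1)** $\Pr[x\in P_{>k}\mid\mathcal F_k]\le\eta$ for all $x\in\mathcal X$ and $k\ge0$;
- **(S2)** $\Pr[h_{P_{>k}}(\theta)>\min_\pm h_{P_k^\pm}(\theta)\mid\mathcal F_k]\le\eta$ for all $\theta\in\mathbb R^N$ and $k\ge1$.

We call $K$ the *length*. For a *one-sided* shield, (S2) is required only for $\theta\ge0$.

These properties survive dropping final stages, enlarging $\mathcal X$, and appending constant coordinates.

**Lemma 3.3.** *Suppose $\mathcal X\subseteq G^N$ has a $(K,\eta)$-shield with $0<\eta\le1/(100T(3Q+T))$. Then there is a random signed problem on $\mathcal X$ on which every learner with budget $Q$ has expected regret at least $\frac1{30}\sqrt{T\min\{K,T\}}$. A one-sided shield gives the same conclusion in the one-sided model.*

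*Proof.* We may assume $K\le T$. Independently of the shield, draw uniform signs $\xi_1,\dots,\xi_K$ and uniform keys $\omega_1,\dots,\omega_K\in\{1,\dots,\lceil1/\eta\rceil\}$. Define
$$g_k(x)=\begin{cases}\pm1&x\in P_k^\pm,\\ \xi_k&x\in P_{>k},\\0&\text{otherwise.}\end{cases}$$
Besides the column actions, $\mathcal Y$ contains a null action of payoff $1/2$ and all triples $(k,\omega,b)$ with $b=\pm1$. A triple pays $(1+b\,g_k(x))/2$ if $\omega=\omega_k$, and $1/2$ otherwise.

There are $K$ phases of $T'=\lfloor T/K\rfloor$ rounds each. Any remaining rounds use the null action. In phase $k$ the adversary plays $(k,\omega_k,b_t)$, where the $b_t$ are conditionally independent signs of mean $\xi_k\Delta$, and $\Delta=1/(4\sqrt{T'})$. A point of $P_K^{\xi_K}$ has $g_k=\xi_k$ for all $k$. It therefore earns $\frac12+\frac\Delta2$ in expectation in every round of every phase.

*A reference run.* Let $f^{(k)}$ be the payoff function obtained by setting every $g_j$ to zero on $P_{>k}$. It is determined by $\mathcal F_k$, $\xi_{<k}$ and $\omega_{\le k}$. The reference run uses the same coins and the same sequence $y_t$ as the real run. However, its oracle answers and payoffs in phase $k$ come from $f^{(k)}$.

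During phase $k$, the reference learner obtains information about $\xi_k$ only from the signs $b_t$. Their laws under $\xi_k=1$ and $\xi_k=-1$ have KL divergence at most $3T'\Delta^2$, and hence total variation distance at most $1/2$. So the reference learner earns at most $\frac12+\frac\Delta4$ per round in expectation. Its total shortfall is at least
$$KT'\Delta/4\ge\sqrt{KT}/(16\sqrt2).$$

*Coupling the runs.* Condition on $\mathcal F_k$, the keys $\omega_{\le k}$, all signs $\xi_j,b_t$, and the learner's coins. This fixes the reference run through phase $k$. The functions $f$ and $f^{(k)}$ agree outside $P_{>k}$. By (S1), each play or value query in phase $k$ distinguishes them with probability at most $\eta$.

Now take an optimization query that lists $s$ actions. Except with probability $s\eta$, it contains no correct key of a later phase. Its real objective is then, up to a constant,
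$$\theta\cdot x+\sum_{j\le k}w_jg_j(x).$$
Here $\theta$ is determined by the query, and $\theta\ge0$ in the one-sided model. For small $\zeta>0$, the vector $\theta'=\theta+(\zeta,\zeta^2,\dots,\zeta^N)$ orders $G^N$ strictly, first by $\theta\cdot x$ and then lexicographically.

The functions $g_1,\dots,g_k$ are constant on $P_k^{\xi_k}\cup P_{>k}$. Thus (S2), applied to $\theta'$, shows that the real answer lies outside $P_{>k}$ except with probability $\eta$. By (S1), the same holds for the reference answer. When both lie outside $P_{>k}$, they coincide.

A union bound along the reference run shows that the two runs differ during the $K$ phases with probability at most $(3Q+T)\eta$. This changes the expected payoff by at most $1/100$. Finally, $\sqrt{KT}/(16\sqrt2)-1/100\ge\sqrt{KT}/30$. ∎

### 3.2 Constructing Shields

The factor $m^2$ comes from convex layers. These are the sets obtained by repeatedly removing the vertices of the convex hull of a finite set. For fixed $d\ge2$, the grid $\{1,\dots,n\}^d$ has $\Omega_d(n^{2d/(d+1)})$ convex layers (Ambrus et al., 2020, Theorem 1).

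**Lemma 3.4.** *For fixed $d\ge2$ and every integer $L\ge1$, the grid $G^{dL}$ has a $(K,2^{1-L})$-shield with $K=\Omega_d(m^{2d/(d+1)})$.*

*Proof.* If $m=1$, take $K=1$ and two distinct uniformly random points. Otherwise $G^d$ has convex layers $V_1,\dots,V_r$ with $r\ge2$. Put $K=\lfloor r/2\rfloor$. Independently for each $k$, let $P_k^+$ and $P_k^-$ be two distinct random members of the family
$$\Bigl\{\textstyle\prod_{i=1}^LV_{2k-1+b_i}\ :\ b\in\{0,1\}^L\Bigr\}.$$
These $2^L$ sets are disjoint, which gives (S1). The convex hull of each contains $P_{>k}$, which gives (S2). ∎

To lengthen a shield, we place many copies of it in a larger grid.

**Definition 3.5 (Regular Lift).** A *lift* of a nonempty set $Z\subseteq G^d$ to $G^N$ is a family of pairwise disjoint nonempty sets $c(z)\subseteq G^N$, indexed by $z\in Z$, such that $z\mapsto h_{c(z)}(\theta)$ is affine for every $\theta$. Write $c(P)=\bigcup_{z\in P}c(z)$, call $|c(Z)|$ the *size*, and put
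$$\mathrm{hi}_c(\theta)=\max_{z\in Z}h_{c(z)}(\theta),\qquad\mathrm{lo}_c(\theta)=\min_{z\in Z}h_{c(z)}(\theta).$$
A random lift is *$(B,H)$-regular*, with $B\ge1$, if:

- **(R1)** $\Pr[\mathrm{hi}_c(\theta)>\tau]\le B\bigl(\Pr[\mathrm{lo}_c(\theta)>\tau]+e^{-H}\bigr)$ for all $\theta,\tau$;
- **(R2)** $\Pr[c(Z)\cap c'(Z)\ne\emptyset]\le e^{-H}$ for every fixed $c'$ in its support.

Condition (R1) ensures that, in any direction, only a few copies can compete for the maximum.

**Lemma 3.6 (Composition).** *Let $u\ge1$ and $L\ge3$ be integers with $3uL\le H\le N$. Suppose that $Z$ has a $(K,\eta)$-shield with $\eta\ge2^{-L}$, and a $(B,H)$-regular random lift to $G^N$ of size at most $e^S$. Then some $\mathcal X\subseteq G^N$ with $\ln|\mathcal X|\le S+uL$ has a $(uK,\eta')$-shield, where $\eta'=O(BN^2\ln(m+1))\,\eta$.*

*Proof.* Put $q=2^L$. For each level $i=1,\dots,u$, sample $q$ *batches*, each consisting of $q^{u-i}$ independent lifts. Let the *pool* $\mathcal C_i$ consist of all lifts at levels greater than $i$, so $|\mathcal C_i|\le2q^{u-i}$. There are at most $2q^u$ lifts in all. By (R2), their images are pairwise disjoint with probability at least $1-2q^{2u}e^{-H}\ge1/2$.

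The events $\{\mathrm{hi}_c(\theta)>\tau\}$ and $\{\mathrm{lo}_c(\theta)>\tau\}$ depend on $(\theta,\tau)$ only through the set $\{x\in G^N:\theta\cdot x>\tau\}$. By the Sauer–Shelah lemma there are at most $((m+1)^N+1)^{N+1}$ such sets. A binomial variable $Y$ with mean $\mu$ satisfies $\Pr[Y=0]\le e^{-\mu}$ and $\Pr[Y\ge2\mu+W]\le e^{-W}$.

For a suitable $W=O(N^2\ln(m+1))$ with $W\ge1$, a union bound therefore lets us fix an outcome with disjoint images and the following property. For each such event $E$ and each batch or pool $\mathcal A$:

1. if no member of $\mathcal A$ satisfies $E$, then $|\mathcal A|\Pr[E]\le W$;
2. at most $2|\mathcal A|\Pr[E]+W$ members of $\mathcal A$ satisfy $E$.

Let $\mathcal X$ be the union of all the images. It has the stated size.

Independently for each level $i$, choose a uniformly random batch $\mathcal A_i$ and a copy $(Z_{i,k}^\pm)_k$ of the shield on $Z$. Order the stages $(i,k)$ lexicographically and put
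$$P^\pm_{(i,k)}=\bigcup_{c\in\mathcal A_i}c(Z^\pm_{i,k}).$$
At stage $(i,k)$, the filtration reveals $\mathcal A_1,\dots,\mathcal A_i$, the earlier copies, and the $k$th $\sigma$-field of copy $i$.

Each $x\in\mathcal X$ lies in $c(z)$ for exactly one pair $(c,z)$. If $c$ is at a later level, its batch is chosen with probability $1/q\le\eta$. If $c$ is at the current level, we apply (S1) to $z$. Earlier levels contribute nothing to later stages. This proves (S1).

For (S2), fix $\theta$, condition on stage $(i,k)$, and let $\tau=\max_{c\in\mathcal A_i}\mathrm{lo}_c(\theta)$. Property 1 and (R1) give
$$q^{u-i}\Pr[\mathrm{hi}_c(\theta)>\tau]\le B(W+q^ue^{-H})\le2BW,$$
where the probability is over a fresh lift. Call a lift *competitive* if $\mathrm{hi}_c(\theta)>\tau$. By property 2, there are at most $5BW$ competitive lifts in $\mathcal A_i$ and at most $9BW$ in $\mathcal C_i$.

Both sets $P^\pm_{(i,k)}$ attain a value of at least $\tau$. A later point that violates (S2) must therefore lie in a competitive lift. Each such lift in $\mathcal C_i$ is chosen with probability $1/q$. For each such lift $c\in\mathcal A_i$, a violation inside $c(Z)$ implies a violation of (S2) for copy $i$, in the direction given by the linear part of $z\mapsto h_{c(z)}(\theta)$. This has probability at most $\eta$. The total is at most $14BW\eta$. ∎

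We use two lifts, both analyzed in Appendix B. The first encodes each coordinate as a product over many random pairs of coordinates. Some pair is then likely to be very cheap to flip.

**Lemma 3.7 (Pair Lift).** *Let $d,k,N$ be positive integers with $N\ge8k$. Put*
$$J=\lceil12d\sqrt{k/N}\rceil,\qquad b=\lceil10^4J\ln(2d)\rceil,\qquad p=db=O\bigl((d+d^2\sqrt{k/N})\ln(2d)\bigr).$$
*If $p\le N/1000$, then every nonempty $Z\subseteq G^d$ has a $(2k,k/100)$-regular random lift to $G^N$ of size at most $(m+1)^p$.*

The second is a variant of the masked embedding of Wu (2026), for which we need a different tail estimate.

**Lemma 3.8 (Sparse Lift).** *Let $n\ge4$ be an integer and $R=\lceil22n^2\ln^2(11n)\rceil$. Every nonempty $Z\subseteq G^d$ with $|Z|\le e^n$ has an $(O(n^2),n)$-regular random lift to $G^{dR}$ of size $|Z|$.*

### 3.3 Proof of Theorem 3.1

Put $L_0=\ln(3NmQT)$ and $L=\lceil L_0^3\rceil$. Implicit constants depend only on $\gamma$, and $A\gtrsim B$ means $A\ge B/L^{O(1)}$. By taking $C$ large, we may assume that $L_0$ exceeds any required constant and that $\ell$ exceeds any required fixed power of $L$.

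We start from Lemma 3.4 and apply Lemma 3.6 at most $O(L_0)$ times. Each application multiplies $\eta$ by $e^{O(L_0)}$. The final value is at most $2^{1-L}e^{O(L_0^2)}$, which is small enough for Lemma 3.3. It remains to reach length $K_*^{1-\gamma}$ with at most $N$ coordinates and $e^\ell$ points. In both models, $K_*\ge(m\ell)^2$ and $K_*\ge\sqrt N$.

**Full grids.** We claim that for each fixed $j\ge0$, the grid $G^d$ has a shield of length $\gtrsim m^{2-\gamma}d^{\,2-2^{1-j}}$, provided that $d\le N$ exceeds a sufficiently large fixed power of $L$. For $j=0$ this is Lemma 3.4.

To pass from $j$ to $j+1$, apply the pair lift from dimension $d'=\lfloor\sqrt d/L\rfloor$ to dimension $d$, with $k=\lfloor d/8\rfloor$. This is allowed because $p=O(dL_0/L^2)\le d/1000$. Compose with $u=\lfloor k/(300L)\rfloor\gtrsim d$. The exponent of $d$ becomes $1+\frac12(2-2^{1-j})=2-2^{-j}$, as required.

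Fixing $j$ with $2^{1-j}\le\gamma$, we obtain
$$\text{a shield on }G^d\text{ of length }\gtrsim(md)^{2-\gamma}.\tag{1}$$

**The one-sided model.** Let $d=\lfloor\ell/L\rfloor$ and $u=\lfloor N/(d+1)\rfloor\ge N/\ell$. Use $u$ blocks of $d+1$ coordinates. A point of level $i$ consists of $u-i$ blocks of ones, then a block $(1,z)$ with $z\in G^d$, and then blocks of minus ones. The levels are disjoint and contain $u(m+1)^d\le e^\ell$ points in total.

Every point of a level dominates all points of later levels coordinatewise. Running independent copies of (1) on levels $1,\dots,u$ in turn therefore gives a one-sided shield with the same $\eta$. Its length is
$$\gtrsim(N/\ell)(m\ell)^{2-\gamma}=K_*/(m\ell)^\gamma\ge K_*^{1-\gamma/2},$$
and so is at least $K_*^{1-\gamma}$.

**The signed model.** Let $R=\lceil22\ell^2\ln^2(11\ell)\rceil\le\ell^2L$. Let $D\ge0$ be the largest integer with $\ell R^D\le N$, and put $N'=\lfloor N/R^D\rfloor\in[\ell,\ell R)$.

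First apply the pair lift from dimension $d=\lfloor(N'\ell)^{1/4}/L^2\rfloor$ to dimension $N'$, with $k=\lfloor\ell/8\rfloor$. We have
$$\sqrt\ell/(2L^2)\le d\le\ell/L^{7/4},\qquad d^2\sqrt{k/N'}\le\ell/L^4.$$
Hence (1) applies to $G^d$, and $p\le\ell/L\le N'/1000$. Composing with $u=\lfloor k/(300L)\rfloor$ gives a subset of $G^{N'}$ with at most $e^{\ell/2}$ points and a shield of length
$$\gtrsim\ell(md)^{2-\gamma}\gtrsim m^2\ell^{3/2}\sqrt{N'}/(m\ell)^\gamma .$$

Next apply the sparse lift and Lemma 3.6 a total of $D\le L_0$ times, with $n=\ell$ and $u=\lfloor\ell/L^3\rfloor$. Each step adds at most $\ell/L^2$ to the logarithm of the number of points, so this number never exceeds $e^\ell$. Each step multiplies the dimension by $R$ and the length by $u\ge\sqrt R/L^4\ge R^{1/2-\gamma/8}$. Since $N/2\le N'R^D\le N$, the final length is
$$\gtrsim\frac{K_*}{(m\ell)^\gamma N^{\gamma/8}}\ge K_*^{1-3\gamma/4},$$
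and so is at least $K_*^{1-\gamma}$. Lemma 3.3 completes the proof in both models. ∎

## 4 Applications

**Contextual learning.** Let a policy class $\Pi$ have a separator of size $d$, that is, $d$ contexts that distinguish all of its policies. Dudík et al. (Section 5.1) extend a $\delta$-admissible, implementable matrix with $N$ columns to such a matrix for $\Pi$ with $Nd$ columns. The same construction preserves negative implementability. In that case Corollary 2.6 gives regret
$$O\bigl((Nd)^{1/4}(\ln|\Pi|)^{3/4}\sqrt T/\delta\bigr).$$
The exponent of $d$ was $3/4$ in Syrgkanis et al. (2016) and Dudík et al., and $1/2$ in Block and Shetty (2025).

**Level auctions.** Consider $s$-level auctions with $n$ bidders, discretization $m$, and repeated thresholds allowed. Dudík et al. (Section 3.3) give an implementable, $(1/m)$-admissible matrix with $O(n^3m^3)$ columns, and obtain regret $O(n^3m^4\sqrt T)$. There are at most $\binom{s+m}{m}^n\le(s+1)^{mn}$ such auctions. With the same matrix and oracle, Corollary 2.6 gives regret $\tilde O(n^2m^3\sqrt T)$.

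## 5 Conclusion

Up to arbitrarily small polynomial factors, the worst-case oracle-efficient regret with an admissible and implementable matrix is $\sqrt{N\ell T}/\delta$. Negative implementability lowers it to $N^{1/4}\ell^{3/4}\sqrt T/\delta$. The original bound $N\sqrt T/\delta$ thus has the right exponents when $\ln|\mathcal X|$ is comparable to $N$, and it is polynomially loose for much smaller action sets.

Our lower bound loses a factor $K_*^{\gamma/2}$, and we do not know whether this loss can be made polylogarithmic. It is also a black-box bound, so it does not exclude better algorithms that exploit the payoff structure of a particular auction class.

## References

- G. Ambrus, A. Hsu, B. Peng and S. Yan (2020). The layer number of grids. arXiv:2009.13130.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. COLT.
- A. Block and A. Shetty (2025). Small loss bounds for online learning separated function classes: a Gaussian process perspective. arXiv:2502.10292.
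- M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. W. Vaughan (2020). Oracle-efficient online learning and auction design. *Journal of the ACM*. arXiv:1611.01688.
- E. Hazan and T. Koren (2016). The computational power of optimization in online learning. STOC.
- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- N. Keller and O. Klein (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*.
- S. Montgomery-Smith (1990). The distribution of Rademacher sums. *Proceedings of the AMS*.
- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- S. Neel, A. Roth and Z. S. Wu (2019). How to use heuristics for differential privacy. FOCS.
- J. Negrea, A. Terenin and G. Farina. Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. arXiv:2612.49037.
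- V. Syrgkanis, A. Krishnamurthy and R. Schapire (2016). Efficient algorithms for adversarial contextual learning. ICML.
- N. Ta-Shma (2015). A simple proof of the isolation lemma. ECCC TR15-080.
- G. Wang, Z. Hu, V. Muthukumar and J. Abernethy (2022). Adaptive oracle-efficient online learning. arXiv:2210.09385.
- C. Wu (2026). The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.

## Appendix A. Further Related Work

**Stability of perturbed leaders.** Lemma 2.4 is an isolation lemma in the sense of Mulmuley et al. (1987). Proving isolation by an injective shift of the weights is an idea of Ta-Shma (2015). Shifts that favor the current leader also appear in Neel et al. (2019) and Wang et al. (2022). Our shifts $\phi_x$ are the gradients of a standard object, the Moreau envelope of the conjugate of the log-partition function. The new point is that their monotonicity is enough for isolation.

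Wang et al. (2022) and Block and Shetty (2025) prove small-loss bounds, which we do not pursue. Block and Shetty assume separation $\rho$ in a normalized Euclidean norm. Admissibility gives $\rho=\delta/\sqrt N$, and hence their entry in Table 1. Their bound can be better than ours when the rows are much farther apart. Negrea, Terenin and Farina analyze Gaussian FTPL for linear rewards in terms of the compatibility of the covariance with the action and reward sets.

**Oracle lower bounds.** The closest lower bound is that of Wu (2026). In our notation, he proves $\Omega(\sqrt{N\ell})$ mistakes over $N$ rounds of realizable transductive prediction, for $\ell\approx N^\beta$ with $\beta<1$ and a class hidden behind the oracle. Several of our tools appear in his proof: the masked embedding, comparison sets that meet all large halfspaces, the reference run, and the perturbation that implements tie-breaking.

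Our shields are longer than his mistake bound by a factor of about $\ell/\delta^2$, which comes from the pair lift, the multiplicative composition and the convex layers. They also work when the matrix is public. Turning $K$ unpredictable bits into regret $\sqrt{KT}$ by repetition follows Ben-David et al. (2009). Lemma B.1 uses the grouping idea of Montgomery-Smith (1990). Keller and Klein (2019) prove related local tail inequalities.

## Appendix B. Omitted Proofs from Section 3

In proving (R1), we may assume that the numbers $|\theta_e|$ are nonzero and distinct. Indeed, after $\tau$ is raised slightly, small changes of $\theta$ leave the set $\{x\in G^N:\theta\cdot x>\tau\}$ as it was.

**Lemma B.1.** *Let $S=\sum_e\theta_es_e$ with independent uniform signs $s_e$. If $k$ is a positive integer, $r>0$, and $\sum_e\min\{\theta_e^2/r^2,1\}\ge2k$, then for all $\tau$,*
$$\Pr[S>\tau]\le k\Pr[S>\tau+r]+e^{-k/11}.$$

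*Proof.* Greedily form $k$ disjoint groups of coordinates, on each of which $\sum_e\min\{\theta_e^2/r^2,1\}\in[1,2)$. The partial sum $S_j$ over group $j$ is symmetric, and it satisfies $\mathbb ES_j^2\ge r^2$ and $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$. The Paley–Zygmund inequality gives $\Pr[S_j\le-r/2]\ge3/32$.

So, except with probability $(29/32)^k\le e^{-k/11}$, some group has $S_j\le-r/2$. Negating the signs in group $j$ preserves the measure and maps $\{S>\tau,\ S_j\le-r/2\}$ into $\{S>\tau+r\}$. Sum over $j$. ∎

### B.1 Proof of Lemma 3.7

**Construction.** Draw $s\in\{\pm1\}^N$ uniformly. Independently, draw a uniform sequence $\pi=(\pi_1,\dots,\pi_p)$ of disjoint pairs of coordinates, and divide it into $d$ blocks of $b$ pairs. Let $c(z)$ consist of the points $x$ such that:

- $x_e=s_e$ for every unpaired coordinate $e$;
- $x_e=t_js_e$ for $e\in\pi_j$, where $t_j\in G$ and the product of the $t_j$ over block $i$ equals $z_i$.

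These sets are nonempty and disjoint, and their total size is at most $(m+1)^p$. Two lifts can meet only if their signs agree on the coordinates unpaired in both. This has probability at most $2^{-(N-4p)}\le e^{-k/100}$, which proves (R2).

Define
$$v_j=\sum_{e\in\pi_j}\theta_es_e,\qquad U=\sum_{e\text{ unpaired}}\theta_es_e+\sum_j|v_j|.$$
Let $\mu_i$ be the minimum of $|v_j|$ over block $i$, and let $\chi_i$ be the product of the signs of these $v_j$, with $\operatorname{sign}0=1$. Then
$$h_{c(z)}(\theta)=U-\sum_{i=1}^d\mu_i(1-\chi_iz_i).$$
To see this, put $t'_j=t_j\operatorname{sign}v_j$. Relative to $U$, block $i$ loses
$$\sum_j|v_j|(1-t_j')\ge\mu_i\Bigl(1-\prod_jt'_j\Bigr),$$
because $1-tt'\le(1-t)+(1-t')$ on $[-1,1]$. Equality holds when $t'_j=1$ for all pairs except one cheapest pair. Thus $c$ is a lift, with $\mathrm{hi}_c\le U$ and $\mathrm{lo}_c\ge U-2\sum_i\mu_i$.

**The tail of $U$.** Sort the coordinates by increasing $|\theta_e|$. Let $\bar\theta$ be the magnitude in position $\lfloor N/2\rfloor$, and put $r=\bar\theta\sqrt{N/(8k)}$. At least $N/4$ unpaired coordinates have magnitude at least $\bar\theta$. Conditionally on $\pi$ and the paired signs, Lemma B.1 applies to the unpaired coordinates. Hence
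$$\Pr[U>\tau]\le k\Pr[U>\tau+r]+e^{-k/11}.\tag{2}$$

**Cheap pairs.** We must show that $2\sum_i\mu_i\le r$ is likely even when $U$ is large. Let $s^*$ be obtained from $s$ by negating both signs of each pair with $v_j<0$. Then $U=\theta\cdot s^*$, and the $\mu_i$ are unchanged.

Call a pair $\{e,e'\}$ *positive* if $\theta_es^*_e+\theta_{e'}s^*_{e'}>0$. The map $(s,\pi)\mapsto(s^*,\pi)$ is $2^p$-to-one onto the configurations in which all pairs are positive. Consequently each value of $s^*$ has probability at most $2^{p-N}$. Moreover, given $s^*$, the sequence $\pi$ is uniform among sequences of disjoint positive pairs. Call a positive pair *cheap* if its sum is at most $2\bar\theta/J$.

Let $g=\lfloor N/(4J)\rfloor\ge N/(5J)$. Cut the first $2gJ$ sorted coordinates into $J$ consecutive runs of length $2g$. In at least half of the runs, the magnitudes span an interval of length at most $2\bar\theta/J$. In each of these narrow runs, fix a matching between its lower and upper halves. This gives at least $N/10$ disjoint *couples*.

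A couple is *favorable* if $\theta_es_e^*$ is negative at its lower member and positive at its upper member. Call $s^*$ *good* if at least $N/80$ couples are favorable. Under uniform signs, couples are independently favorable with probability $1/4$. By Hoeffding's inequality,
$$\Pr[s^*\text{ is not good}]\le2^pe^{-N/320}\le e^{-N/500}.$$

Condition on a good $s^*$ and on all pairs of $\pi$ but one. At least $N/80-2p\ge N/100$ favorable couples avoid the conditioned pairs. A narrow run containing $n_i$ of them offers at least $n_i^2$ cheap pairs, obtained by joining any of their lower members to any of their upper members. By Cauchy–Schwarz, at least $10^{-4}N^2/J$ cheap pairs are available. The remaining pair is thus cheap with probability at least $10^{-4}/J$.

By the chain rule, given a good $s^*$, a block has no cheap pair with probability at most $e^{-10^{-4}b/J}\le1/(2d)$. So with probability at least $1/2$ every block has one, and then $2\sum_i\mu_i\le4d\bar\theta/J\le r$. Since $U$ is determined by $s^*$,
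$$\Pr[\mathrm{lo}_c>\tau]\ge\tfrac12\bigl(\Pr[U>\tau+r]-e^{-N/500}\bigr).$$
Combining this with (2) and $N\ge8k$ gives
$$\Pr[\mathrm{hi}_c>\tau]\le2k\bigl(\Pr[\mathrm{lo}_c>\tau]+e^{-k/100}\bigr).\qquad∎$$

### B.2 Proof of Lemma 3.8

**Construction.** Arrange the coordinates in $d$ rows of length $R$. Draw uniform signs $s_e$, and independently select a uniform coordinate $e_i$ in each row $i$. Let $c(z)$ be the single point that equals $s_{e_i}z_i$ at $e_i$ and $s_e$ elsewhere. This is a lift of size $|Z|$. It meets a fixed lift with probability at most $2^{-d(R-2)}\le e^{-n}$, which proves (R2). With $S=\theta\cdot s$,
$$\theta\cdot c(z)=S+\sum_{i=1}^d\theta_{e_i}s_{e_i}(z_i-1).\tag{3}$$

**Normalization.** Put $k=11n$, $r=\ln k$ and $V=2kr^2$, so that $R\ge nV$. Rescale $(\theta,\tau)$ so that $\sum_e\min\{\theta_e^2/r^2,1\}=2k$. This is possible because $\theta$ has more than $2k$ nonzero coordinates. Then $\sum_e\min\{\theta_e^2,1\}\le V$.

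Let $\Psi(\tau)=\Pr[S>\tau]+e^{-n}$. Lemma B.1 gives $\Psi(\tau)\le k\Psi(\tau+r)$ for all $\tau$, and iterating yields
$$\Psi(\tau-t)\le ke^t\,\Psi(\tau)\qquad\text{for }t\ge0.\tag{4}$$

Divide the coordinates into three classes.

- *Heavy:* $|\theta_e|>1$. There are at most $V$ of these. Let $I$ be the set of selected ones.
- *Medium:* $1/n<|\theta_e|\le1$. Their magnitudes sum to at most $nV$. Let $Y_1$ be twice the sum of the selected magnitudes.
- *Light:* $|\theta_e|\le1/n$. Let $Y_2$ be the largest absolute value, over $z\in Z$, of their contribution to the sum over $i$ in (3).

For fixed $z$, the light terms of different rows are independent, centered and bounded by $2/n$. Their total variance is at most $4V/R\le4/n$. Bernstein's inequality and a union bound give
$$\Pr[Y_2>6]\le2e^ne^{-9n/4}\le2e^{-n}.$$

**The upper value.** Let $S^I$ be $S$ with $\theta_es_e$ replaced by $|\theta_e|$ for $e\in I$. Then $\mathrm{hi}_c\le S^I+Y_1+Y_2$. Given the selected coordinates, $\Pr[S^I>t]\le2^{|I|}\Pr[S>t]$ for all $t$. The rows are independent and $e^{2x}\le1+7x$ on $[0,1]$, so
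$$\mathbb E\bigl[2^{|I|}e^{Y_1}\bigr]\le\exp\bigl((V+7nV)/R\bigr)\le e^8.$$
By (4),
$$\Pr[\mathrm{hi}_c>\tau]\le2e^{-n}+\mathbb E\bigl[2^{|I|}\Psi(\tau-Y_1-6)\bigr]\le2e^{-n}+ke^{14}\Psi(\tau).\tag{5}$$

**The lower value.** We have $\Pr[I\ne\emptyset]\le V/R\le1/4$ and $\mathbb EY_1\le2$. The event $\{I=\emptyset,\ Y_1\le8\}$ therefore has probability at least $1/2$, and it is independent of $S$. If it holds and $Y_2\le6$, then $\mathrm{lo}_c\ge S-14$. Thus
$$\Pr[\mathrm{lo}_c>\tau]\ge\tfrac12\Pr[S>\tau+14]-2e^{-n}.$$
By (4) again,
$$\Psi(\tau)\le ke^{14}\Psi(\tau+14)\le ke^{14}\bigl(2\Pr[\mathrm{lo}_c>\tau]+5e^{-n}\bigr).$$
Substituting into (5) proves (R1) with $B=O(k^2)=O(n^2)$ and $H=n$. ∎
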